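# Beyond the Proxies: On the Exact Complexity of Validating and Choosing a Big-M in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard mixed-integer reformulation of an optimistic linear bilevel problem needs a bound $M$ on the dual variables of the lower level. This bound is correct if no bilevel optimal point is lost. Kleinert, Labbé, Plein, and Schmidt studied two proxies for correctness and proved that one of them, bounding all dual vertices, is coNP-complete. We show that correctness itself is $\Delta_2^p$-complete, even with one upper-level variable, no coupling constraints, and integer data of absolute value at most 8. Hence, unless NP = coNP, neither correctness nor its failure has short certificates. Deciding whether correct constraint-wise bounds exist of which at most a given number exceed a threshold is $\Sigma_2^p$-complete. If only one optimal point must be preserved, validation is NP-complete for every fixed number of lower-level variables, although the bilevel problem is then solvable in polynomial time. We also prove that bounding the vertices of a polyhedron is not fixed-parameter tractable in the dimension unless FPT = W[1].

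*Key words and phrases.* Bilevel optimization, Big-$M$, Polynomial hierarchy, Parameterized complexity, Inapproximability.

## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower; see [4] for an introduction. We study the optimistic LP-LP problem

$$\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\arg\min_{\bar y}\{f^\top\bar y: Cx+D\bar y\ge b\}\tag{1}$$

with rational data, $x\in\mathbb R^n$, $y\in\mathbb R^m$, $n,m\ge1$, and $\ell$ lower-level constraints. It is strongly NP-hard [9]. Its high-point relaxation and its lower-level dual polyhedron are

$$H:=\{(x,y):Ax+By\ge a,\ Cx+Dy\ge b\},\qquad \Lambda:=\{\lambda\ge0:D^\top\lambda=f\},$$

and $H_x$ is the projection of $H$ onto the $x$-variables. A *multiplier* of $(x,y)\in H$ is a vector $\lambda\in\Lambda$ with $\lambda^\top(Cx+Dy-b)=0$. By duality, a point of $H$ is bilevel feasible exactly if it has a multiplier. Following [7], complementarity is commonly modeled by

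$$\lambda_i\le Mz_i,\qquad (Cx+Dy-b)_i\le M_p(1-z_i),\qquad z_i\in\{0,1\}.\tag{2}$$

As in [12], we regard $M_p$ as sufficiently large and concentrate on $M$. We say that $M$ *preserves* a point if the point has a multiplier with all entries at most $M$. We call $M$ *correct* if it preserves every optimal point of (1). We call it *weakly correct* if it preserves at least one, which is what the mixed-integer model needs to attain the optimal value. The same terms apply to a vector $(M_1,\dots,M_\ell)$ with one bound per constraint.

Heuristic choices of $M$ can fail [15]. Kleinert, Labbé, Plein, and Schmidt [12] examined two sufficient conditions, or proxies, for correctness:

- (i) $M$ bounds all vertices of $\Lambda$.
- (ii) For every $x\in H_x$ with a solvable lower level, $M$ bounds some optimal dual solution.

Building on [8], they proved that (i) is strongly coNP-complete, and they related (ii) to solving (1). They left the complexity of correctness itself open and expected it to be at least as high.

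Buchheim [1] later showed that some correct $M$, in general exponentially large, can be computed in polynomial time. Ketkov and Prokopyev [11] proved that it is coNP-complete to decide whether an optimal solution of the mixed-integer model is bilevel optimal, and that validating $M$ stays hard when such a solution is given. Concerning (1) itself, Sugishita and Carvalho proved NP-hardness for $n=1$ [17] and showed that finding an optimal point is hard for the function class associated with $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ [18]. For fixed $m$, Problem (1) is solvable in polynomial time [5], but it is W[P]-complete with parameter $m$ [2].

Our main contribution is the following classification of the validation problem (Theorems 2 and 5).

| | $n$ and $m$ fixed | only $m$ fixed | $m$ not fixed ($n$ fixed or not) |
|---|---|---|---|
| Is $M$ correct? | in P | in P | $\Delta_2^p$-complete |
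| Is $M$ weakly correct? | in P | NP-complete | $\Delta_2^p$-complete |

Thus, unless NP = coNP, validation lies outside coNP, the class that contains both proxies. Choosing correct bounds of which only few are large is even $\Sigma_2^p$-complete (Theorem 4).

We also strengthen the results on both proxies. Section 2 shows that refuting (i) is W[1]-hard with respect to $m$, and that the same holds for general polyhedra with respect to the dimension. Section 3 develops a construction with a single upper-level variable. Section 4 uses it to prove the main results and the coNP-completeness of (ii) for $n=1$. Section 5 treats fixed $m$.

## 2. Hardness of Bounding the Vertices of a Polyhedron of Small Dimension

The decision problem behind proxy (i) is the following [12].

**Component-wise valid bound for the vertices of a polyhedron (CVBVP).**
*Input:* A rational system of linear inequalities, an index $j$, and $M\in\mathbb Q$.
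*Question:* Is the $j$th coordinate of every vertex at most $M$?

In fixed dimension, enumeration solves CVBVP in polynomial time. We show that the degree of the polynomial is unlikely to be independent of the dimension. The proof combines two known ideas. Products of polygons are used for parameterized hardness in [13], and the question whether a vertex lies on a given hyperplane underlies the hardness of degeneracy testing [3].

**Theorem 1.** *Let $G$ be a graph with $\nu$ nodes and at least one edge, and let $2\le\kappa\le\nu$. In polynomial time, one can construct a polyhedron given by inequalities in $O(\kappa^2)$ variables and a polyhedron of the form $\Lambda$ with $O(\kappa^2)$ equations. Each has integer data of absolute value at most $\nu^4$, a distinguished coordinate $\tau$, and the following properties.*

*(a) If $G$ has no clique of size $\kappa$, all coordinates of all vertices are at most 1.*

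*(b) Otherwise, some vertex satisfies $\tau>\nu^{\kappa(\kappa-1)}$.*

*Proof.* Number the nodes $0,\dots,\nu-1$ and put $Q:=\nu^2$, $r:=\binom\kappa2$, and $h:=r+2$. Define

$$S_i:=\{0,\dots,\nu-1\}\quad(1\le i\le\kappa),\qquad S_{ij}:=\{\nu u+v: u,v\text{ adjacent}\}\quad(1\le i<j\le\kappa).$$

A clique of size $\kappa$ exists if and only if some tuple $s$ in the product of these sets satisfies $s_{ij}=\nu s_i+s_j$ for all $i<j$. Let $L_1$ and $L_2$ be the linear forms that read the $r$ left-hand sides and the $r$ right-hand sides, respectively, as digits in base $Q$. For every tuple, $L_1(s)$ and $L_2(s)$ are integers in $[0,Q^r)$. They agree exactly if all $r$ equations hold.

For each of the $\kappa+r$ sets $S$, take a polytope and a linear function whose values at the vertices form $S$. For the first polyhedron, use $\operatorname{conv}\{(s,s^2):s\in S\}$ with its first coordinate. For the second, use the standard simplex in $\mathbb R^S$ with the function $\sum_s s z_s$. Let $\Pi$ be the product of these polytopes and $\xi(z)$ the vector of these functions. Consider

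$$\{(z,\tau):\ \tau\ge0,\ z\in\tau\Pi,\ Q^{-2h}\tau+L_1(\xi(z))-L_2(\xi(z))=Q^{-h}\}.$$

This is the intersection of the cone over $\Pi$ with a hyperplane that misses the origin. Its vertices are therefore the points at which the hyperplane meets an extreme ray. The ray belonging to a tuple $s$ is met if and only if $L_1(s)\ge L_2(s)$, and then

$$\tau=\frac{Q^{-h}}{Q^{-2h}+L_1(s)-L_2(s)}.$$

Hence $\tau=Q^h$ if $L_1(s)=L_2(s)$, and $\tau<Q^{-h}$ otherwise.

The cone has an integer description with coefficients of absolute value at most $Q^2$. To remove the large numbers from the hyperplane, introduce variables for the intermediate values of Horner's rule for $L_1$ and $L_2$, for $Q^{-1}\tau,\dots,Q^{-2h}\tau$, and for $Q^{-1},\dots,Q^{-h}$. Each of these $O(\kappa^2)$ variables is defined by one equation with integer coefficients of absolute value at most $Q$. Each is an affine function of $(z,\tau)$ that is nonnegative on the cone. Adding them as nonnegative variables thus gives an affinely isomorphic polyhedron of the required form.

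At a vertex with $\tau<Q^{-h}$, every coordinate is at most $\max\{1,Q^h\tau\}=1$. This proves (a), and $Q^h>\nu^{\kappa(\kappa-1)}$ proves (b). □

The clique problem is NP-complete, and it is W[1]-complete with parameter $\kappa$ [6]. Theorem 1 therefore contains the strong coNP-hardness result of [12] and adds the following.

**Corollary 1.** *Unless FPT = W[1], there is no computable function $g$ such that CVBVP in dimension $N$ can be solved in time $g(N)$ times a polynomial in the input length, even for unary input. The same holds for proxy (i) with $g(m)$ in place of $g(N)$.*

## 3. Encoding Circuits with a Single Upper-Level Variable

We now build a lower level whose dual solutions are controlled by Boolean circuits. Letting a follower evaluate Boolean formulas goes back to Jeroslow [10], and extracting many bits from one upper-level variable is the idea of [17]. In addition, we need small data and control of all optimal dual solutions.

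Truth values are written as $1$ (true) and $-1$ (false). We evaluate NAND circuits on real inputs by $\operatorname{NAND}(u,v):=\max\{-u,-v\}$. Induction over the gates gives the following.

**Observation 1.** *Let $s\in\{\pm1\}^N$, $u\in[-3,3]^N$, and $\delta\ge0$ satisfy $s_iu_i\ge\delta$ for all $i$. Then every gate $G$ satisfies $G(u)\in[-3,3]$ and $G(s)G(u)\ge\delta$.*

For $x\in[-3,3]$, define $u_1,\dots,u_N\in[-3,3]$ by

$$u_1:=x,\qquad u_{i+1}:=\max\{3u_i-6,\,-3u_i-6,\,-3\}.$$

With an assignment $\alpha\in\{\pm1\}^N$ we associate the signs $s_i:=\alpha_{i-1}\alpha_i$, where $\alpha_0:=1$. This is a bijection with inverse $\alpha_i=s_1\cdots s_i$. Put

$$X_\alpha:=\{x\in[-3,3]: s_iu_i(x)\ge1\text{ for }i=1,\dots,N\}.$$

**Lemma 1.** *The sets $X_\alpha$ are disjoint nonempty compact intervals, arranged from left to right in the lexicographic order of the assignments. If $0<\delta\le1$ and $s_iu_i(x)\ge\delta$ for all $i$, then $\operatorname{dist}(x,X_\alpha)\le1-\delta$.*

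*Proof.* Let $I_i$ consist of the $x\in[-3,3]$ that satisfy the first $i-1$ conditions of $X_\alpha$. We claim that $I_i$ is an interval that $u_i$ maps affinely onto $[-3,3]$ with slope $3^{i-1}\alpha_{i-1}$. This is clear for $i=1$.

If the claim holds for $i$, then $s_iu_i$ has slope $3^{i-1}\alpha_i$ on $I_i$. So $I_{i+1}$ is the right third of $I_i$ if $\alpha_i=1$ and the left third otherwise. On $I_{i+1}$ we have $u_{i+1}=3s_iu_i-6$. This proves the claim and the first statement.

For the second statement, suppose $x\notin X_\alpha$ and let $i$ be the first index with $s_iu_i(x)<1$. Choose $x'\in I_i$ with $s_iu_i(x')=1$. Then $|x-x'|\le1-\delta$. The recursion maps $[-1,1]$ to $-3$ and $\pm3$ to $3$, so $u_j(x')=u_j(x)\in\{\pm3\}$ for $j>i$. Since $s_ju_j(x)>0$, we obtain $x'\in X_\alpha$. □

Now let Boolean circuits $F_0,F_1,\dots,F_t$ in the variables $\alpha$ be given, where $t\ge1$ and $F_0$ is satisfiable. Construct NAND circuits $G_j$ of polynomial size with $G_j(s)=F_j(\alpha)$, and set $g_j(x):=G_j(u(x))$. Define

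$$X:=\bigcup_{F_0(\alpha)=1}X_\alpha,\qquad \psi:=\max\{0,\,1-g_0,\,1-|u_1|,\dots,1-|u_N|\}.$$

**Lemma 2.** *On $[-3,3]$, the set of minimizers of $\psi$ is $X$, and the unique minimizer of $7\psi(x)-x$ is $\max X$.*

*Proof.* By Observation 1, $\psi$ vanishes on $X$. We claim that $\operatorname{dist}(x,X)\le6\psi(x)$, which is trivial if $\psi(x)\ge1$. Otherwise, put $\delta:=1-\psi(x)>0$ and let $s$ be the sign vector of $u(x)$. Then $s_iu_i(x)\ge\delta$ for all $i$, and $g_0(x)>0$. Observation 1 gives $G_0(s)=1$, and Lemma 1 gives $\operatorname{dist}(x,X)\le\psi(x)$.

The claim implies the first statement. It also yields

$$7\psi(x)-x\ \ge\ \psi(x)+\operatorname{dist}(x,X)-x\ \ge\ \psi(x)-\max X.$$

Thus the minimum is $-\max X$. It can only be attained in $X$, and hence only at $\max X$. □

Put $\bar g_j:=\max\{-g_j,-1\}$ for $j=1,\dots,t$. Let $T(x)\subseteq\{0,\dots,t\}$ be the set of positions of the largest entries of

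$$(1,\,-2\bar g_1(x),\dots,-2\bar g_t(x)).$$

Since $-2\bar g_j=2\min\{g_j,1\}$, Observation 1 with $\delta=1$ and $\delta=0$, respectively, gives two facts.

**Observation 2.** *(a) For $x\in X_\alpha$, we have $T(x)=\{j\ge1:F_j(\alpha)=1\}$ if this set is nonempty, and $T(x)=\{0\}$ otherwise.*

*(b) If $j\ge1$ and $F_j$ is unsatisfiable, then $j\notin T(x)$ for all $x\in[-3,3]$.*

List the following functions as $v_1,\dots,v_{p-1}$, in order of evaluation: the $u_i$, the $|u_i|$, the NAND gates, the successive two-term maxima that form $\psi$, and the $\bar g_j$. Note that $p>t$ and $p\ge3$. Each listed function has values in $[-4,4]$ and is a maximum of at most three affine *pieces*. A piece involves at most one argument, which is $x$ or an earlier function. Its coefficient is an integer in $[-3,3]$, and its constant term is an integer in $[-6,6]$.

We now regard $v_1,\dots,v_{p-1}$ as lower-level variables and add a variable $v_p$. For integers $q,\rho\ge2$, we append $t$ consecutive blocks $(e_{j0},\dots,e_{jq})$. Their entries are also denoted by $v_{p+1},\dots,v_{p'}$, where $p':=p+t(q+1)$. With further variables $w_1,\dots,w_{p'}$ and the convention $w_{p'+1}:=0$, the lower level minimizes $w_1$ subject to

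$$v_i\ge L\qquad\text{for every piece }L\text{ of }v_i,\quad i<p,\tag{3a}$$

$$v_p\ge1,\qquad v_p\ge e_{jq}-2\bar g_j\qquad(1\le j\le t),\tag{3b}$$

$$e_{j0}\ge0,\qquad e_{j1}\ge\rho e_{j0},\qquad e_{ji}\ge2e_{j,i-1}\qquad(1\le j\le t,\ 2\le i\le q),\tag{3c}$$

$$8w_i\ge v_i+w_{i+1}\qquad(1\le i\le p'),\tag{3d}$$

$$v_i\le8,\qquad w_i\le8\qquad(1\le i\le p').\tag{3e}$$

The only upper-level constraints will be $-3\le x\le3$. The high-point relaxation is then bounded: (3e) gives upper bounds, and lower bounds follow successively from (3a), (3c), (3b), and (3d).

For a dual solution, write $8^{-p}\theta_0,\dots,8^{-p}\theta_t$ for the entries belonging to (3b), in the displayed order. Write $\zeta_j$ for the entry belonging to $e_{j0}\ge0$. Put $\gamma:=2^{q-1-3p}$.

**Lemma 3.** *For every $x\in[-3,3]$, the lower level (3) has a unique solution. In it, $v_1,\dots,v_{p-1}$ equal the values of the corresponding functions at $x$. The optimal dual solutions have the following properties.*

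*(a) The vector $\theta$ is a probability vector with support in $T(x)$, and every such vector occurs.*

*(b) We have $\rho\gamma\theta_j<\zeta_j\le\rho\gamma\theta_j+\rho8^{-p}$ for $j=1,\dots,t$.*

*(c) Every entry other than $\zeta_1,\dots,\zeta_t$ is at most $1/4+\gamma\max_{j\ge1}\theta_j$.*

*Proof.* First omit (3e) and consider any dual feasible point. The dual equations of the $w$-variables force the entry of the $i$th constraint (3d) to be $8^{-i}$.

For $i\le p$, let $\sigma_i$ be the sum of the entries of the constraints in (3a) and (3b) with left-hand side $v_i$. The dual equation of $v_i$ expresses $\sigma_i-8^{-i}$ as a combination of the entries counted in $\sigma_{i+1},\dots,\sigma_p$, with coefficients in $[-3,3]$. Hence $\sigma_p=8^{-p}$, and backward induction gives

$$|\sigma_i-8^{-i}|\le3\sum_{k=i+1}^p\sigma_k\le\frac67\,8^{-i},\qquad\text{so that}\qquad 0<\sigma_i<2\cdot8^{-i}\le\frac14.\tag{4}$$

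In particular, $\theta$ is a probability vector.

Fix a block $j$ and let $\eta_0=\zeta_j,\eta_1,\dots,\eta_q$ be the entries of its constraints (3c). Let $\omega\le8^{-p}$ be the entry of the constraint (3d) that contains $e_{j0}$. The dual equations of the block are

$$\eta_q=8^{-q}\omega+8^{-p}\theta_j,\qquad \eta_i=8^{-i}\omega+2\eta_{i+1}\quad(1\le i<q),\qquad \eta_0=\omega+\rho\eta_1.$$

For $1\le i\le q$, they give

$$0<\eta_i-2^{q-i}8^{-p}\theta_j=\omega\sum_{k=i}^q2^{k-i}8^{-k}\le\frac\omega6.$$

Together with (4) and $1+\rho/6\le\rho$, this proves (b) and (c).

Conversely, choose for every $i\le p$ a probability vector on the constraints counted in $\sigma_i$. For $i=p,\dots,1$, compute $\sigma_i$ from its dual equation and distribute it according to this vector. By (4), the resulting entries are nonnegative. The equations above complete them to a dual feasible point.

Let $\hat y$ be the primal point in which all $e_{ji}$ vanish, each $v_i$ with $i\le p$ equals the largest of its right-hand sides, and (3d) is tight. Choose the probability vectors on constraints that are active at $\hat y$. For $i=p$, these are the constraints indexed by $T(x)$. The resulting dual point is complementary to $\hat y$, so both are optimal. Since every optimal dual solution is complementary to $\hat y$, this proves (a).

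All $\sigma_i$ and all entries belonging to (3c) and (3d) are positive. In any optimal primal point, (3c) and (3d) are therefore tight, and so is one constraint for each $v_i$ with $i\le p$. This forces the point to be $\hat y$.

Finally, all entries of $\hat y$ lie in $[-4,4]$. Adding (3e) thus leaves the primal solution unchanged and only appends zeros to the optimal dual solutions. □

## 4. Hardness of Validating and Choosing a Correct Big-M

We can now turn to correctness itself.

**Correct big-M (CBM) and weakly correct big-M (WCBM).**
*Input:* An instance of (1) and $M\in\mathbb Q$.
*Question:* Is $M$ correct, or weakly correct, respectively?

For $J\subseteq\{1,\dots,\ell\}$, let $\Lambda_J$ consist of the points of $\Lambda$ with support in $J$. Let $H_J$ consist of the points of $H$ at which the lower-level constraints in $J$ are active. If the active set of a point is exactly $J$, its multipliers form $\Lambda_J$. The next lemma uses certificates of the kind introduced in [1].

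**Lemma 4.** *In polynomial time with an NP oracle, one can decide whether (1) has an optimal point and, if so, compute one. Given the optimal value, weak correctness of a vector $M\in(\mathbb Q\cup\{\infty\})^\ell$ is an NP question, and correctness is a coNP question.*

*Proof.* The feasible set of (1) is the union of the $H_J$ with $\Lambda_J\ne\emptyset$. By guessing $J$ and solving linear programs, one can certify feasibility, unboundedness, and the existence of a feasible point of at most a given value. A finite optimal value $z^*$ is attained on some $H_J$ and thus has polynomial encoding length. Binary search and continued fractions determine $z^*$. Prefix search then finds a suitable $J$, and a linear program yields an optimal point.

The vector $M$ is weakly correct if and only if, for some $J$, the set $H_J$ contains a point of value $z^*$ and $\Lambda_J$ contains a point $\lambda\le M$.

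It fails to be correct if and only if, for some $J$, the set $\Lambda_J$ is nonempty but contains no $\lambda\le M$, and $H$ contains a point of value $z^*$ with active set exactly $J$.

For given $J$, all these conditions concern the solvability of systems of weak and strict linear inequalities. They can be checked in polynomial time. □

**Theorem 2.** *CBM and WCBM are $\Delta_2^p$-complete. Hardness holds for $M=1$ and instances with all of the following properties.*

*(a) We have $n=1$, and the only upper-level constraints are $-3\le x\le3$.*

*(b) All data are integers of absolute value at most 8, and $H$ is bounded.*

*(c) The lower-level solution is unique for every $x\in[-3,3]$, and (1) has a unique optimal point.*

*(d) Either every multiplier of this point satisfies $\|\lambda\|_\infty\le1$, or every multiplier satisfies $\|\lambda\|_\infty>2^{\ell/5}$.*

*Proof.* Membership follows from Lemma 4. For hardness we start, as in [18], from lexicographic satisfiability. Krentel [14] proved that it is $\Delta_2^p$-complete to decide whether the lexicographically largest satisfying assignment $\alpha^*$ of a Boolean formula sets the last variable to true.

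We may assume that the formula is satisfiable. Indeed, add a new first variable, require the old formula if it is true, and require all variables to be false otherwise. Call the resulting formula $F_0$.

Apply Section 3 with $t=1$, $F_1(\alpha)=\alpha_N$, $\rho=2$, and $q=22p$. Let the leader minimize $7\psi-x$, where $\psi$ denotes the corresponding lower-level variable. The construction takes polynomial time and satisfies (a) and (b). By Lemmas 1–3, property (c) holds and the optimal decision is $x^*=\max X\in X_{\alpha^*}$. The number of lower-level constraints is

$$\ell\le3(p-1)+2+(q+1)+3(p+q+1)=94p+3\le95p.$$

If $\alpha_N^*=-1$, Observation 2 gives $T(x^*)=\{0\}$. By Lemma 3, every multiplier has $\theta_1=0$, and all its entries are at most 1.

If $\alpha_N^*=1$, then $T(x^*)=\{1\}$. Every multiplier has $\theta_1=1$ and

$$\zeta_1>2^{q-3p}=2^{19p}\ge2^{\ell/5}.$$

This proves (d). Both correctness and weak correctness of $M=1$ are thus equivalent to $\alpha_N^*=-1$. Since $\Delta_2^p$ is closed under complement, the result follows. □

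By (d), hardness also holds if one requires $M$ to bound *all* multipliers of all optimal points.

**Corollary 2.** *(a) Unless NP = coNP, neither CBM nor WCBM belongs to $\mathrm{NP}\cup\mathrm{coNP}$.*

*(b) Let $M^*$ be the smallest correct big-M. Unless P = NP, no polynomial-time algorithm finds a correct $M\le2^{\ell/5}M^*$ on the instances of Theorem 2. Logarithmically many NP queries do not suffice either, unless $\mathrm P^{\mathrm{NP}[\log]}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Part (a) holds because $\Delta_2^p$ contains NP and coNP. For (b), comparing the output with $2^{\ell/5}$ distinguishes the two cases of Theorem 2(d). □

For the constructed instances, this gap is optimal up to the base of the exponential. Every row of $D$ has Euclidean norm less than 9, and $f$ is a unit vector. By Cramer's rule and Hadamard's inequality, $9^\ell$ bounds all vertices of $\Lambda$ and is therefore correct.

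The same construction settles proxy (ii) for a single upper-level variable.

**Theorem 3.** *Deciding (ii) is coNP-complete, even for $M=1$ and instances that satisfy (a) and (b) of Theorem 2 and have unique lower-level solutions.*

*Proof.* A violation is certified by a set $J$ with two properties. First, $\Lambda_J$ is nonempty and contains no $\lambda\le M$. Second, some $x\in H_x$ admits a lower-level feasible $y$ with active set exactly $J$. Both can be checked by linear programming.

For hardness, let $F_1$ be a given formula and $F_0$ a tautology, and take $t=1$, $\rho=2$, and $q=22p$. If $F_1$ is unsatisfiable, Observation 2(b) and Lemma 3 bound all optimal dual solutions by 1 for every $x\in[-3,3]$. If $F_1(\alpha)=1$, every optimal dual solution at $x\in X_\alpha$ has $\zeta_1>1$. □

The first preprint version of [12] discusses (ii) under the further assumption that the LICQ holds at the lower-level solution for every $x\in H_x$. We do not impose this, because it makes the question easy. The optimal dual solution is then unique and hence a vertex. The sets of $x\in H_x$ on which the individual vertices are optimal form a finite partition of the connected set $H_x$ into closed sets. So one vertex is optimal throughout, and it can be found by linear programming.

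In practice, one may use a separate bound for each constraint. It is then natural to keep most bounds below a numerically safe threshold and to treat the remaining complementarity conditions differently, for instance by branching.

**Few large big-Ms (FLBM).**
*Input:* An instance of (1), $M\in\mathbb Q$, and $r\in\mathbb N$.
*Question:* Is there a correct vector $(M_1,\dots,M_\ell)$ with at most $r$ entries larger than $M$?

**Theorem 4.** *FLBM is $\Sigma_2^p$-complete. For some $\delta>0$, it is also $\Sigma_2^p$-hard to approximate the least feasible $r$ within a factor $\ell^\delta$. Both hardness results hold for $n=1$, $M=1$, no coupling constraints, bounded $H$, unique lower-level solutions, and polynomially bounded integer data.*

*Proof.* For membership, guess at most $r$ indices, set their bounds to $\infty$ and all others to $M$, and apply Lemma 4. Since there are only finitely many active sets, the infinite bounds of a correct vector can be replaced by finite ones.

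For hardness, consider a set cover instance described by circuits. Its nonempty ground set consists of the assignments that satisfy $F_0$. Its $j$th set consists of those that also satisfy $F_j$, and the $t$ sets together cover the ground set. Apply Section 3 with $q=3p$ and $\rho=2t$, and let the leader minimize $\psi$. By Lemma 2, the optimal decisions form $X$.

We have $\gamma=1/2$ and $2t\,8^{-p}\le1$. By Lemma 3, every optimal dual solution satisfies

$$t\theta_j<\zeta_j\le t\theta_j+1\qquad(1\le j\le t),$$

and all its other entries are less than 1. We claim that the least feasible $r$ is the minimum size of a cover.

Let $R$ index a cover. Bound $\zeta_j$ by $t+1$ for $j\in R$, and bound all other entries by 1. For every $x\in X$, Observation 2 gives some $j\in R\cap T(x)$. A multiplier with $\theta_j=1$ exists and respects all bounds. So the vector is correct.

Conversely, take a correct vector and let $R$ contain those $j$ for which the bound on $\zeta_j$ exceeds 1. Let $\alpha$ belong to the ground set and let $x\in X_\alpha$. A multiplier at $x$ that respects the bounds has $\theta_j\ge1/t$ for some $j\in T(x)\subseteq\{1,\dots,t\}$. Then $F_j(\alpha)=1$ and $\zeta_j>1$, so $j\in R$. Hence $R$ indexes a cover, which proves the claim.

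Deciding a sentence $\exists\beta\in\{\pm1\}^r\ \forall z\ \Phi(\beta,z)$ with Boolean $z$ is $\Sigma_2^p$-complete [16]. Take as ground set the numbers $1,\dots,r$ and the pairs $(\beta,z)$ that falsify $\Phi$. For $i\le r$ and $\epsilon\in\{\pm1\}$, let $S_{i,\epsilon}$ contain $i$ and all falsifying pairs with $\beta_i\ne\epsilon$. These sets cover the ground set and are described by circuits of polynomial size.

A cover of size at most $r$ must contain exactly one set $S_{i,\epsilon_i}$ for each $i$. Such a selection is a cover if and only if no falsifying pair has $\beta=(\epsilon_1,\dots,\epsilon_r)$. Thus a cover of size at most $r$ exists exactly if the sentence is true.

Finally, Umans [19] considered lists of DNF formulas whose disjunction is a tautology. He proved that the minimum size of a sublist with the same property is $\Sigma_2^p$-hard to approximate within some fixed positive power of the input length. This is the above cover problem with $F_0$ a tautology. Our reduction preserves the optimum, and $\ell$ is polynomial in the input length. □

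By Lemma 4, a solver for (1) can be simulated with an NP oracle. This yields the last result of the section.

**Corollary 3.** *Unless $\Sigma_2^p=\Delta_2^p$, FLBM cannot be solved in polynomial time, even with free access to an exact solver for linear bilevel problems.*

## 5. Valid Bounds for Few Lower-Level Variables

For fixed $m$, Problem (1) is easy [5]. Nevertheless, it is hard to decide whether its big-$M$ reformulation attains the optimal value.

**Theorem 5.** *Let $m\ge1$ be fixed.*

*(a) CBM is in P.*

*(b) WCBM is strongly NP-complete. It is in P if $n$ is fixed as well.*

*(c) If (1) has an optimal point, the smallest weakly correct big-M can be approximated within a factor $\ell$ in polynomial time. For every $\varepsilon>0$, approximating it within $\ell^{1-\varepsilon}$ is NP-hard.*

*Proof.* The $O(\ell^m)$ vertices of $\Lambda$ can be listed in polynomial time. The multipliers of a feasible point form a nonempty face of $\Lambda$, which contains a vertex. Solving a linear program over $H_{\operatorname{supp}v}$ for each vertex $v$ therefore decides whether an optimal point exists and gives the optimal value $z^*$. If there is no optimal point, both questions are trivial. Otherwise, let $Z_v$ be the polyhedron of points of $H_{\operatorname{supp}v}$ with value $z^*$. These polyhedra together form the optimal set.

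For each nonempty $Z_v$, compute the set $J_v$ of lower-level constraints that are active throughout $Z_v$. A relative interior point of $Z_v$ has active set $J_v$, and every other point has an active set containing $J_v$. Hence $M$ is correct if and only if each $\Lambda_{J_v}$ contains a point $\lambda\le M$. This proves (a).

Since $z^*$ is known, Lemma 4 places WCBM in NP. Suppose that $n$ is fixed as well. For every set $I$ of at most $n+m$ lower-level constraints, compute the set $J(I)$ of lower-level constraints that are active throughout $H_I$. Test whether $H_I$ contains a point of value $z^*$ and $\Lambda_{J(I)}$ contains a point $\lambda\le M$. A successful test proves weak correctness. Conversely, let a preserved optimal point have active set $J$, and let $I\subseteq J$ index a basis of the corresponding rows of $(C\ D)$. Then $J\subseteq J(I)$, so the test succeeds.

For the approximation algorithm, choose among the vertices with $Z_v\ne\emptyset$ one that minimizes $\|v\|_1$. Return $\|v\|_\infty$, which is weakly correct. Let $\lambda$ be any multiplier of an optimal point. Since $\|\cdot\|_1$ is linear and nonnegative on $\Lambda$, that point also has a vertex multiplier $v'$ with $\|v'\|_1\le\|\lambda\|_1$. Thus

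$$\|v\|_\infty\le\|v\|_1\le\|v'\|_1\le\ell\,\|\lambda\|_\infty.$$

For hardness, let $G=(V,E)$ be a graph with $\nu$ nodes and stability number $\kappa^*$. Consider

$$\max_{x\in[0,1]^V,\ y}\ y\quad\text{s.t.}\quad x_u+x_v\le1\ \ (uv\in E),\quad y\in\arg\min_{\bar y}\{\bar y:\ \bar y\le2,\ \bar y\ge x_u\ (u\in V)\}.$$

The optimal points are the feasible points with $y=\max_u x_u=1$. Their active lower-level constraints correspond to the nonempty stable set $\{u:x_u=1\}$, and every nonempty stable set occurs. The multipliers are the probability vectors on the active set. The smallest weakly correct big-$M$ is therefore $1/\kappa^*$.

For $m>1$, add lower-level variables with bounds $0\le y_i\le1$ and zero costs. Their dual entries vanish, and $\ell=\nu+2m-1$. In all cases, $M=1/\kappa$ is weakly correct if and only if $G$ has a stable set of size $\kappa$, which completes (b).

By [20], approximating $\kappa^*$ within $\nu^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Since $\ell=\nu+O(1)$, this completes (c). □

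## 6. Conclusion

The expectation of [12] that correctness is at least as hard as its proxies is confirmed, and the difference is strict unless NP = coNP. Both proxies belong to coNP, whereas correctness is $\Delta_2^p$-complete with a single upper-level variable and small integer data. A correct big-$M$ can be computed efficiently [1], but unless P = NP, every efficient method must sometimes exceed the smallest one by an exponential factor.

In two settings, handling the big-$M$ is harder than solving the bilevel problem. One is deciding weak correctness for fixed $m$, provided that P ≠ NP. The other is minimizing the number of large bounds, provided that $\Sigma_2^p\ne\Delta_2^p$.

These results concern exact optimality, and the reductions for Theorems 4 and 5 use instances with many optimal points and non-unique multipliers. They do not rule out good bounds for particular applications.

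## References

[1] C. Buchheim. "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." In: *Operations Research Letters* 51.6 (2023), pp. 618–622.

[2] C. Buchheim and L. T. Duer. *Parameterized Complexity of Bilevel Linear Optimization*. 2026. arXiv:2612.28938.

[3] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty. "Some NP-complete problems in linear programming." In: *Operations Research Letters* 1.3 (1982), pp. 101–104.

[4] S. Dempe. *Foundations of Bilevel Programming*. Springer, 2002.

[5] X. Deng. "Complexity issues in bilevel linear programming." In: *Multilevel Optimization: Algorithms and Applications*. Kluwer, 1998, pp. 149–164.

[6] R. G. Downey and M. R. Fellows. "Fixed-parameter tractability and completeness II: On completeness for W[1]." In: *Theoretical Computer Science* 141 (1995), pp. 109–131.

[7] J. Fortuny-Amat and B. McCarl. "A representation and economic interpretation of a two-level programming problem." In: *Journal of the Operational Research Society* 32.9 (1981), pp. 783–792.

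[8] K. Fukuda, T. M. Liebling, and F. Margot. "Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron." In: *Computational Geometry* 8.1 (1997), pp. 1–12.

[9] P. Hansen, B. Jaumard, and G. Savard. "New branch-and-bound rules for linear bilevel programming." In: *SIAM Journal on Scientific and Statistical Computing* 13.5 (1992), pp. 1194–1217.

[10] R. G. Jeroslow. "The polynomial hierarchy and a simple model for competitive analysis." In: *Mathematical Programming* 32 (1985), pp. 146–164.

[11] S. S. Ketkov and O. A. Prokopyev. *On Big-M Reformulations of Bilevel Linear Programs: Hardness of A Posteriori Verification*. Preprint, 2026.

[12] T. Kleinert, M. Labbé, F. Plein, and M. Schmidt. "There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization." In: *Operations Research* 68.6 (2020), pp. 1716–1721. First preprint version: hal-02106642v1, 2019.

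[13] C. Knauer, S. König, and D. Werner. *Fixed Parameter Complexity and Approximability of Norm Maximization*. 2013. arXiv:1307.6414.

[14] M. W. Krentel. "The complexity of optimization problems." In: *Journal of Computer and System Sciences* 36.3 (1988), pp. 490–509.

[15] S. Pineda and J. M. Morales. "Solving linear bilevel problems using big-Ms: Not all that glitters is gold." In: *IEEE Transactions on Power Systems* 34.3 (2019), pp. 2469–2471.

[16] L. J. Stockmeyer. "The polynomial-time hierarchy." In: *Theoretical Computer Science* 3.1 (1976), pp. 1–22.

[17] N. Sugishita and M. Carvalho. *Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable*. 2025. arXiv:2510.21126.

[18] N. Sugishita and M. Carvalho. *Price of Coupling in Multilevel Linear Programming*. 2026. arXiv:2605.25100.

[19] C. Umans. "Hardness of approximating $\Sigma_2^p$ minimization problems." In: *Proceedings of the 40th Annual Symposium on Foundations of Computer Science*. 1999, pp. 465–474.

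[20] D. Zuckerman. "Linear degree extractors and the inapproximability of max clique and chromatic number." In: *Theory of Computing* 3 (2007), pp. 103–128.
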